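# A SHORT CONVERGENCE PROOF FOR AN ALGORITHM FOR OPTIMIZATION PROBLEMS WITH FUNCTIONAL INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## I. Introduction

In [1], Gonzaga, Polak and Trahan, building on the work of Polak and Mayne [2], gave a phase I–phase II method of feasible directions for the problem

$$\min\{f^0(z)\mid g^j(z)\le 0,\ j=1,\dots,p;\ \ \phi^j(z,\omega)\le 0\ \ \forall\omega\in\Omega,\ j=1,\dots,m\},\tag{1}$$

where $z\in\mathbb R^n$ and $\Omega$ is a compact interval. Their implementable algorithm replaces $\Omega$ by a mesh and computes directions from the $\varepsilon$-active local maximizers only. Whenever the mesh problem is nearly solved, it records a point $y_k$ and refines the mesh. Their main result, Theorem 3 of [1], says that all accumulation points of $\{y_k\}$ are feasible and stationary for (1). Its proof draws on a convergence theorem for a conceptual algorithm. That theorem rests on three lemmas, three propositions, a corollary, Danskin's formula, and an abstract theorem from [2].

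Here we derive both convergence theorems from two short lemmas. The first passes to the limit in a *failed direction test*, one direction at a time. It alone gives the main theorem, under the smoothness assumption only. The second passes to the limit in a *failed step size test*, one constraint at a time. Together they give the theorem on the conceptual algorithm, including the termination of its inner loops. We need no estimates that are uniform on neighborhoods, no directional derivatives of max functions, and no comparison between discrete and continuous optimality functions.

The proof in [1] also makes a claim that is not part of the theorem: that the mesh is refined infinitely often if the iterates have an accumulation point. This claim is false under the stated assumptions, as Appendix B shows. The same two lemmas prove it when the mesh problems are regular in the sense of Section II. Under the assumptions of [1], this is so on any given compact set once the mesh is fine enough.

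The closest earlier argument is that of [1], from whose Proposition 2 we take the choice of a leftmost maximizer. Examining the last rejected Armijo step is a standard device; see [3, Prop. 1.2.1]. Polak [4] gives a general theory of methods of this kind. Polak and He [5] obtain a simpler analysis for a different algorithm. Panier and Tits [6] pointed out that a scheme based on discrete local maximizers can fail, and modified it. We leave the algorithms of [1] unchanged, and our proofs invoke no result from these papers.

## II. Definitions and Assumptions

We give all the constraints a common index. Let $T_\infty$ be the disjoint union of $p$ isolated points and $m$ copies of $\Omega$; it is a compact metric space. Put $c(z,t)=g^j(z)$ at the $j$th isolated point, and $c(z,t)=\phi^j(z,\omega)$ at the point $\omega$ of the $j$th copy. For a positive integer $q$, obtain $T_q\subset T_\infty$ by replacing each copy of $\Omega$ by $q+1$ equally spaced mesh points, including the endpoints. Gradients are taken in $z$.

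For $q\in\{1,2,\dots,\infty\}$, define

$$\psi_q(z)=\max_{t\in T_q}c(z,t),\qquad \psi_q^+(z)=\max\{0,\psi_q(z)\},$$

$$A_q(z)=\{t\in T_q\mid c(z,t)=\psi_q^+(z)\}.$$

A *left local maximizer* of a function on $\Omega$ is a point whose value is greater than at all nearby points of $\Omega$ on its left, and no less than at all nearby points of $\Omega$ on its right. The *peaks* of $T_q$ at $z$ are the $p$ isolated points and the left local maximizers of the functions $\phi^j(z,\cdot)$. For finite $q$, these functions are first replaced by their piecewise linear interpolants on the mesh. For $\varepsilon>0$, let

$$W_{q,\varepsilon}(z)=\{t\in T_q\mid t\text{ is a peak at }z,\ \ c(z,t)\ge\psi_q^+(z)-\varepsilon\}.$$

There are two direction finding programs in [1]. For $\pi=1$, let $H=\{h\mid\|h\|_\infty\le1\}$ and $r(h)=0$. For $\pi=2$, let $H=\mathbb R^n$ and $r(h)=\frac12\|h\|^2$. Fix either choice and a constant $\gamma\ge1$, and set

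$$Q_q(z,W,h)=r(h)+\max\{\langle\nabla f^0(z),h\rangle-\gamma\psi_q^+(z);\ \ \langle\nabla c(z,t),h\rangle,\ t\in W\},\tag{2}$$

$$\theta_q(z)=\min_{h\in H}Q_q(z,A_q(z),h),\qquad \tilde\theta_{q,\varepsilon}(z)=\min_{h\in H}Q_q(z,W_{q,\varepsilon}(z),h).\tag{3}$$

Taking $h=0$ shows that both minima are nonpositive. A point $z$ is *desirable* if $\psi_\infty^+(z)=0$ and $\theta_\infty(z)=0$. This means that $z$ is feasible and that no direction has negative inner product with $\nabla f^0(z)$ and all the active gradients. It therefore does not depend on $\pi$.

In this notation the hypotheses of [1] are as follows, for all $z$ and all $\varepsilon>0$.

**Assumption 1.** The functions $f^0$, $\nabla f^0$, $c$ and $\nabla c$ are continuous.

**Assumption 2.** $A_\infty(z)$ is finite.

**Assumption 3.** Each set $\{\omega\in\Omega\mid\phi^j(z,\omega)\ge\psi_\infty^+(z)-\varepsilon\}$ is a finite union of intervals.

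**Assumption 4.** The convex hull of $\{\nabla c(z,t)\mid t\in A_\infty(z)\}$ does not contain $0$.

**Assumption 5.** $W_{\infty,\varepsilon}(z)$ is finite.

**Assumption 6.** There is a $\hat q$, independent of $z$, such that $A_q(z)$ contains no two adjacent mesh points when $\hat q\le q<\infty$.

Assumption 1 is in force throughout. Assumption 5 is understood whenever $W_{\infty,\varepsilon}$ is used, so that the maximum in (2) is attained. Assumption 3 is never needed.

We call $z$ *$q$-regular* if

- **(R1)** $A_q(z)$ is finite and, if $q<\infty$, contains no two adjacent mesh points;
- **(R2)** some $d\in\mathbb R^n$ satisfies $\langle\nabla c(z,t),d\rangle<0$ for all $t\in A_q(z)$.

For $q=\infty$, (R1) is Assumption 2, and (R2) follows from Assumption 4 by separation. If $z$ is $q$-regular and $\psi_q^+(z)>0$, then $Q_q(z,A_q(z),sd)<0$ for small $s>0$. Hence

$$z\text{ is }q\text{-regular and }\theta_q(z)=0\quad\Longrightarrow\quad\psi_q^+(z)=0.\tag{4}$$

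Finally, let $x_\nu\to x$, and let $q_\nu\to q$, meaning that either $q_\nu=q$ for all $\nu$, or $q_\nu$ tends to $q=\infty$. The functions $c(x_\nu,\cdot)$ converge uniformly to $c(x,\cdot)$, and in the second case the mesh width tends to zero. Therefore

$$\psi_{q_\nu}^+(x_\nu)\to\psi_q^+(x).\tag{5}$$

Compactness and continuity also give, for any $t_\nu\in T_{q_\nu}$,

$$\liminf c(x_\nu,t_\nu)\ge\psi_q^+(x)\quad\Longrightarrow\quad\text{a subsequence of }\{t_\nu\}\text{ converges to a point of }A_q(x).\tag{6}$$

## III. An Algorithm Model

Both algorithms of [1] are built on the following iteration, in which $q\le\infty$ is fixed.

**Algorithm Model**

*Data:* $\alpha,\beta\in(0,1)$; $\delta,\varepsilon_0,M>0$; $z_0\in\mathbb R^n$.

*Step 0:* Set $i=0$.

*Step 1:* Set $\varepsilon=\varepsilon_0$.

*Step 2:* Compute $\tilde\theta_{q,\varepsilon}(z_i)$ and a corresponding minimizer $h_i$. If $\tilde\theta_{q,\varepsilon}(z_i)>-\delta\varepsilon$, we say that *the test fails at* $(z_i,\varepsilon)$; in that case halve $\varepsilon$ and repeat Step 2.

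*Step 3:* Let $\sigma_i$ be the largest step $\beta^\ell\le M$, $\ell=0,1,\dots$, that is acceptable for $(z_i,h_i,\varepsilon)$. Set $z_{i+1}=z_i+\sigma_ih_i$, increase $i$ by one, and go to Step 1.

Here $\sigma$ is *acceptable* for $(z,h,\varepsilon)$ if

$$\begin{aligned}&\psi_q(z+\sigma h)\le\psi_q(z)-\alpha\delta\varepsilon\sigma&&\text{when }\psi_q^+(z)>0,\\&\psi_q(z+\sigma h)\le0\ \text{ and }\ f^0(z+\sigma h)\le f^0(z)-\alpha\delta\varepsilon\sigma&&\text{when }\psi_q^+(z)=0.\end{aligned}\tag{7}$$

The following two lemmas are proved in Appendix A.

**Lemma 1.** Let $x_\nu\to x$, $q_\nu\to q$ and $0<\eta_\nu\to0$. If $\tilde\theta_{q_\nu,\eta_\nu}(x_\nu)>-\delta\eta_\nu$ for all $\nu$, then $\theta_q(x)=0$.

**Lemma 2.** Fix $q$ and $\varepsilon>0$, and let (R1) hold at $x$. Let $x_\nu\to x$, $h_\nu\to h$ and $0<\sigma_\nu\to0$, with

$$Q_q(x_\nu,W_{q,\varepsilon}(x_\nu),h_\nu)\le-\delta\varepsilon\quad\text{for all }\nu.\tag{8}$$

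Then $\sigma_\nu$ is acceptable for $(x_\nu,h_\nu,\varepsilon)$ for all large $\nu$.

**Proposition 1.** Let a $q$-regular point $z$ be the last term or an accumulation point of the sequence $\{z_i\}$ constructed by the model. Then the run contains failed tests at pairs $(x_\nu,\eta_\nu)\to(z,0)$. Consequently $\theta_q(z)=0$ and $\psi_q^+(z)=0$.

*Proof:* The second assertion follows from the first by Lemma 1 and (4).

Suppose that $z$ is the last term. By Lemma 2, with $x_\nu$ and $h_\nu$ constant, Step 3 would produce a successor if it were reached. So Step 2 halves $\varepsilon$ forever, which gives the required pairs.

Now let $z_i\to z$ along an infinite index set $K$, and let $e_i$ be the value of $\varepsilon$ in Step 3 of iteration $i$. If $e_i<\varepsilon_0$, the test failed at $(z_i,2e_i)$. It therefore suffices to show that $e_i\to0$ along $K$.

Suppose not. The $e_i$ have the form $\varepsilon_02^{-\ell}$, so we may shrink $K$ until $e_i$ is constant on $K$. The $h_i$ are bounded on $K$: for $\pi=1$ this is clear, and for $\pi=2$ it follows from

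$$\tfrac12\|h_i\|^2\le\|\nabla f^0(z_i)\|\,\|h_i\|+\gamma\psi_q^+(z_i).$$

So we may also assume that $h_i$ converges along $K$.

If $\psi_q^+(z_i)=0$ for some $i$, and hence for all later $i$, put $V=f^0$. Otherwise put $V=\psi_q$. By (7),

$$V(z_{i+1})\le V(z_i)-\alpha\delta e_i\sigma_i\quad\text{for all large }i.$$

Thus $\{V(z_i)\}$ is eventually decreasing and has a convergent subsequence, so it converges. Hence $\sigma_i\to0$ along $K$. For large $i\in K$, the larger step $\sigma_i/\beta$ is then a candidate in Step 3, and it is acceptable by Lemma 2. This contradicts the choice of $\sigma_i$. □

## IV. The Conceptual Algorithm

Algorithm I of [1] is the model with $q=\infty$ and a stopping rule: after halving $\varepsilon$, stop if $\varepsilon\le\varepsilon_1$ and $\theta_\infty(z_i)=0$, where $\varepsilon_1>0$ is given. As in the analysis in [1], $\varepsilon$ is reset at every iteration.

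**Theorem 1** ([1, Theorem 2]). Let Assumptions 1, 2, 4 and 5 hold. Then Algorithm I either stops at a desirable point or constructs an infinite sequence all of whose accumulation points are desirable.

*Proof:* Every point is $\infty$-regular. If the algorithm stops, the last point is desirable by (4). Otherwise it runs as the model does, and Proposition 1 applies. At a last term we would have $\theta_\infty=0$ and $\varepsilon\to0$, which would trigger the stopping rule. So the sequence is infinite, and its accumulation points are desirable. □

## V. The Implementable Algorithm

Algorithm II of [1] starts the model with a finite $q=q_0$ and a counter $k=0$. Given $\mu_1,\mu_2>0$, it changes $q$ by two rules.†

- **(a)** Before each computation in Step 2, while $A_q(z_i)$ contains two adjacent mesh points, increase $q$ by one.
- **(b)** If the test fails at $(z_i,\varepsilon)$ with $\varepsilon\le\mu_12^{-q}$ and $\psi_q^+(z_i)\le\mu_22^{-q}$, then, instead of halving $\varepsilon$, set $y_k=z_i$, increase $k$ and $q$ by one, and go to Step 1.

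† Step 2′ of [1], as printed, tests only the peaks in $A_q(z_i)$. Rule (a) follows the accompanying text, and our results hold for either reading. Also, (39) of [1] prints $\psi_\infty^+$ in the cost term, whereas the proof there, at (50), uses $\psi_q^+$, as we do. By (5), the proof of the main theorem covers both.

The main theorem needs Lemma 1 only.

**Theorem 2** ([1, Theorem 3]). Let Assumption 1 hold, and let $\pi=1$ or $2$. Then every accumulation point $y^*$ of the sequence $\{y_k\}$ constructed by Algorithm II is desirable.

*Proof:* Since it has an accumulation point, the sequence is infinite. Let $q(k)$ and $\eta_k$ be the values of $q$ and $\varepsilon$ in the failed test that produced $y_k$. By rule (b), $q(k)\to\infty$ and

$$\psi_{q(k)}^+(y_k)\le\mu_22^{-q(k)},\qquad\eta_k\le\mu_12^{-q(k)},\qquad\tilde\theta_{q(k),\eta_k}(y_k)>-\delta\eta_k.$$

Pass to a subsequence along which $y_k\to y^*$. The first inequality and (5) give $\psi_\infty^+(y^*)=0$. The other two and Lemma 1 give $\theta_\infty(y^*)=0$. □

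It remains to say when $\{y_k\}$ is infinite. For this purpose [1] applies the conceptual theorem to the problem on the final mesh. That step presupposes that the mesh problem is regular, which Assumptions 1–6 do not ensure. Part (i) below recovers the claim of [1] with this hypothesis made explicit. Part (ii) needs only the original assumptions.

**Theorem 3.** Let Assumptions 1 and 6 hold.

(i) If $\{y_k\}$ is finite, then $q$ reaches a final value. For this value, no $q$-regular point is the last term or an accumulation point of $\{z_i\}$. In particular, if all points are $q$-regular for all finite $q\ge q_0$, then either $\{y_k\}$ is infinite, or $\{z_i\}$ is infinite and has no accumulation point.

(ii) Let Assumption 4 also hold. For each compact $B\subset\mathbb R^n$ there is a $q_B$ such that all points of $B$ are $q$-regular for all finite $q\ge q_B$. Hence, if $q_0\ge q_B$ and $\{z_i\}$ has its last term or an accumulation point in $B$, then $\{y_k\}$ is infinite.

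*Proof:* (i) Rule (b) acts finitely often, and rule (a) acts only when $q<\hat q$, so $q$ reaches a final value. From then on the algorithm runs as the model does. (The first of these iterations may begin with a smaller $\varepsilon$, which does not affect the proof of Proposition 1.) At a $q$-regular last term or accumulation point, Proposition 1 gives failed tests with $\eta_\nu\to0$ and $\psi_q^+(x_\nu)\to0$. Rule (b) would then increase $q$, a contradiction.

(ii) Condition (R1) holds for $q\ge\hat q$. Suppose that (R2) fails at points $x_\nu\in B$ for meshes $q_\nu\to\infty$. We may assume that $x_\nu\to x$. By Assumption 4, some $d$ satisfies (R2) at $x$ for $q=\infty$. For each $\nu$ there is a $t_\nu\in A_{q_\nu}(x_\nu)$ with $\langle\nabla c(x_\nu,t_\nu),d\rangle\ge0$. By (5) and (6), $\langle\nabla c(x,t),d\rangle\ge0$ for some $t\in A_\infty(x)$, contrary to the choice of $d$. The last assertion now follows from (i). □

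## VI. Conclusions

The main theorem of [1] follows from the refinement rule by one passage to the limit, and it requires only smoothness. The regularity assumptions have a separate role: they force the direction test to fail with small $\varepsilon$ near a feasible point. One argument establishes this for the interval and for each mesh. It yields both the convergence of the conceptual algorithm and, on regular meshes, the continued refinement in the implementable one.

## Appendix A. Proofs for §III

*Proof of Lemma 1:* Fix $h\in H$. By hypothesis,

$$Q_{q_\nu}(x_\nu,W_{q_\nu,\eta_\nu}(x_\nu),h)>-\delta\eta_\nu.$$

If the cost term attains the maximum in (2) for infinitely many $\nu$, then (5) gives

$$r(h)+\langle\nabla f^0(x),h\rangle-\gamma\psi_q^+(x)\ge0.$$

Otherwise, for large $\nu$, the maximum is attained at some $t_\nu\in T_{q_\nu}$ with $c(x_\nu,t_\nu)\ge\psi_{q_\nu}^+(x_\nu)-\eta_\nu$. Then (5) and (6) give a $t\in A_q(x)$ with

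$$r(h)+\langle\nabla c(x,t),h\rangle\ge0.$$

In both cases $Q_q(x,A_q(x),h)\ge0$. Since $h$ was arbitrary, $\theta_q(x)=0$. □

*Proof of Lemma 2:* Suppose the lemma is false, and pass to a subsequence on which the same inequality in (7) always fails.

If it is the inequality for $f^0$, then $\psi_q^+(x_\nu)=0$, and the mean value theorem gives $\langle\nabla f^0(x),h\rangle\ge-\alpha\delta\varepsilon$ in the limit. But (8) and $r\ge0$ give $\langle\nabla f^0(x),h\rangle\le-\delta\varepsilon$, a contradiction.

If it is either inequality for $\psi_q$, there are $s_\nu\in T_q$ with

$$c(x_\nu+\sigma_\nu h_\nu,s_\nu)>\psi_q^+(x_\nu)-\alpha\delta\varepsilon\sigma_\nu\ge c(x_\nu,s_\nu)-\alpha\delta\varepsilon\sigma_\nu.$$

By the first inequality and (6), applied at the points $x_\nu+\sigma_\nu h_\nu\to x$, we may assume that $s_\nu\to t\in A_q(x)$. The mean value theorem, applied to the outer terms, then gives

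$$\langle\nabla c(x,t),h\rangle\ge-\alpha\delta\varepsilon.\tag{A1}$$

We next find, for large $\nu$, peaks $t_\nu$ at $x_\nu$ with $t_\nu\to t$.

- If $t$ is one of the $p$ isolated points, take $t_\nu=t$.
- If $q<\infty$ and $t$ is a mesh point, again take $t_\nu=t$. By (R1), $c(x,\cdot)$ is strictly larger at $t$ than at its neighbors, and the same holds for $c(x_\nu,\cdot)$ when $\nu$ is large.
- If $q=\infty$ and $t$ lies in a copy of $\Omega$, (R1) gives an interval $N=[t-\rho,t+\rho]\cap\Omega$, $\rho>0$, on which $t$ is the only maximizer of $c(x,\cdot)$. Let $t_\nu$ be the leftmost maximizer of $c(x_\nu,\cdot)$ on $N$. Every accumulation point of $\{t_\nu\}$ maximizes $c(x,\cdot)$ on $N$, so $t_\nu\to t$. Once $|t_\nu-t|<\rho$, the point $t_\nu$ is a left local maximizer on $\Omega$.

Since $c(x_\nu,t_\nu)-\psi_q^+(x_\nu)\to0$, we have $t_\nu\in W_{q,\varepsilon}(x_\nu)$ for large $\nu$. By (8), $\langle\nabla c(x_\nu,t_\nu),h_\nu\rangle\le-\delta\varepsilon$. In the limit this contradicts (A1). □

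## Appendix B

Two examples show that neither (R1) nor (R2) can be dropped from Theorem 3(i); compare [6]. They are not used in the proofs. Each satisfies Assumptions 1–6, yet Algorithm II constructs an infinite convergent sequence and never records a point $y_k$.

In both, $z=(u,v)$, $f^0=0$, $p=0$, $m=1$ and $\Omega=[0,1]$. The parameters are

$$\pi=2,\qquad\alpha=\tfrac34,\qquad\beta=\tfrac12,\qquad q_0=\gamma=\delta=\varepsilon_0=\mu_1=\mu_2=M=1.$$

**Example 1.** Let

$$\phi(z,\omega)=(2\omega-1)u+v+\omega(\omega-1).$$

Strict convexity in $\omega$ gives Assumptions 2, 3, 5 and 6, with $\hat q=2$. Assumption 4 holds because $\partial\phi/\partial v=1$.

Here $\psi_1(z)=|u|+v$. If $u\ne0$ and $v>2$, only the higher endpoint is a peak, $h=-(\operatorname{sgn}u,1)$, and $\tilde\theta_{1,1}(z)=-1$. So the test passes at once. A step $\sigma$ lowers $\psi_1$ by $2\min\{\sigma,|u|\}$, and is therefore acceptable exactly when $\sigma\le\frac83|u|$. Starting from $z_0=(\frac23,4)$, induction gives

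$$\sigma_i=2^{-i},\qquad z_i=\left(\tfrac23\left(-\tfrac12\right)^i,\ 2+2^{1-i}\right)\to(0,2).$$

Neither refinement rule ever acts. At the limit, with $q=1$, (R2) holds and (R1) fails.

**Example 2.** Let $a=1/\sqrt2$ and

$$\phi(z,\omega)=1+\tfrac14u^2+e^v\,(1-a-|\omega-a|).$$

This problem has no feasible point, a possibility that the assumptions allow. As a function of $\omega$, $\phi$ increases strictly up to $a$ and decreases strictly after it, which gives Assumptions 2, 3 and 5. Assumption 4 holds because $\partial\phi/\partial v>0$ at $\omega=a$. No two mesh points are equidistant from the irrational number $a$, so Assumption 6 holds with $\hat q=1$.

On the mesh $\{0,1\}$ the only peak is $1$, and $\psi_1(z)=1+u^2/4$. For $u\ne0$ we get $h=(-u/2,0)$, and the test passes once $\varepsilon\le u^2/8$. The unit step lowers $\psi_1$ by $3u^2/16$ and is accepted. Rule (b) never acts, since $\psi_1\ge1>\mu_2/2$. Starting from $z_0=(1,0)$, we obtain $z_i=(2^{-i},0)\to(0,0)$. At the limit, with $q=1$, (R1) holds and (R2) fails.
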